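# Simple Schedules for Gaussian Half-Duplex Relay Networks: An Algorithm for Bounded Cut Rank and a Dichotomy for Minor-Closed Topologies with Three or More Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Half-Duplex (HD) network with $N$ relays can always be operated within a constant gap of its capacity by a *simple* schedule, i.e., one with at most $N+1$ listen/transmit states. For line networks, such a schedule is known to be computable in polynomial time. This paper asks for which other topologies this is true. Assuming $\mathsf P\ne\mathsf{NP}$, the question is answered for every minor-closed family of topologies and every fixed number $m\ge3$ of antennas per node. A simple schedule with a gap polynomial in $N$ can be found in polynomial time if and only if the family omits some bundle of parallel two-relay lines, some subdivided fan and some ladder. The same characterization holds with one or two antennas for families that omit a ladder. The algorithm applies to all networks whose fundamental cuts have bounded rank, including diamond networks with arbitrary gains, and its gap to the Shannon capacity is logarithmic in $N$. In contrast, scheduling is NP-hard already for single-antenna networks made of parallel lines with two relays each.

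## I. Introduction

The approximate capacity of a Gaussian Half-Duplex (HD) network with $N$ relays is the value of a linear program with $2^N$ listen/transmit states and $2^N$ cuts. Cardone, Tuninetti and Knopp [2] proved that this program has a *simple* optimal schedule, with at most $N+1$ active states, as conjectured for diamond networks in [3]. Ezzeldin, Cardone, Fragouli and Tuninetti [1] asked whether such a schedule can be found efficiently, and constructed one for line networks. This leaves open which feature of the line makes the problem easy.

The main result of this paper identifies that feature. Call a cut *fundamental* if both of its sides are connected. In a line, a fundamental cut is crossed by one link. We show that it is enough for the crossing links to contain no large matching: a simple schedule within $O(\log N)$ bits of the capacity can then be found in polynomial time.

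We also prove a converse, assuming $\mathsf P\neq\mathsf{NP}$. Consider a family of topologies that is closed under minors, with a fixed number $m\ge3$ of antennas per node. If the matchings across fundamental cuts are unbounded in the family, then no polynomial-time algorithm achieves a gap polynomial in $N$. There are exactly three obstructions, and we show that two of them are hard even with a single antenna. We do not settle the third, the ladder, for $m\le2$.

**Related Work.** Constant-gap capacity approximations for relay networks were developed in [8]–[10]. For HD diamond networks, a logarithmic gap follows from [9] together with [2], but without an efficient way of finding the schedule. For a *given* schedule, the minimum cut can be computed by submodular minimization [11].

The grouping technique of [4] computes the approximate capacity efficiently in certain networks where the links crossing each cut form small connected components. Diamond networks do not have this property. The iterative method of [2] solves linear programs with $2^N$ variables. The authors of [5] list efficient scheduling as open, and solve it for diamond networks under conditions on the gains.

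Results for other models include a polynomial-time algorithm for 1-2-1 networks [6] and NP-hardness of HD link scheduling in millimeter-wave backhaul [7]. The NP-hardness result in [1] concerns the choice of a single route, rather than the capacity of a network.

Our algorithm borrows the chains of cuts used in [2], the regret bound of [13], and the known idea of summarizing a covariance matrix through Carathéodory's theorem (see, e.g., [14]). Its new ingredient is a dynamic program that runs along a chain of cuts rather than along the network. The gap analysis uses coarse quantization, as in [12].

**Paper Organization.** Section II introduces the model, and Section III states the results. Section IV studies fundamental cuts, and Section V presents the algorithm. Section VI discusses what remains open. Appendix A bounds the gap to the Shannon capacity, and Appendix B contains the hardness proofs.

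## II. System Model

The source is node $0$, the relays are nodes $1,\dots,N$, and the destination is node $N+1$. Each node has $m$ antennas, which switch together. Node $i$ receives
$$
Y_i=(1-S_i)\sum_{j\ne i}H_{ij}S_jX_j+Z_i ,
$$
where: (i) $S_i=1$ if node $i$ transmits and $S_i=0$ if it listens, with $S_0=1$ and $S_{N+1}=0$; (ii) the noises are independent $\mathcal{CN}(0,I_m)$; (iii) each antenna has unit average power; (iv) the $m\times m$ matrices $H_{ij}$ are fixed and known, and need not be reciprocal. As input to an algorithm, the gains have rational real and imaginary parts, written in binary. Logarithms are in base 2.

The *topology* is the undirected graph $G$ in which $ij$ is an edge if $H_{ij}$ or $H_{ji}$ is nonzero. Nodes outside the component of the source are irrelevant, so we take $G$ to be connected.

A *cut* is a set $A$ of nodes that contains $0$ but not $N+1$. A *state* is described by its set $T$ of transmitting nodes, and a *schedule* $\lambda$ is a probability distribution on states. Let $H_{\mathcal Y,\mathcal X}$ be the channel matrix from the nodes in $\mathcal X$ to those in $\mathcal Y$, and put
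$$
\rho(\mathcal X,\mathcal Y)=\log\det\big(I+H_{\mathcal Y,\mathcal X}H_{\mathcal Y,\mathcal X}^\dagger\big),\qquad f(A,T)=\rho(A\cap T,\;A^c\setminus T).
$$
The rate of a schedule and the *approximate capacity* are
$$
\mathsf C^\lambda=\min_A\ \mathbb E_{T\sim\lambda}f(A,T),\qquad \mathsf C=\max_\lambda\mathsf C^\lambda .
$$
The function $\rho$ is nondecreasing in both arguments. For every $T$, the function $f(\cdot,T)$ is submodular [11], [2].

**Definition 1.** A schedule is *simple* if it has at most $N+1$ active states. A family $\mathcal G$ of graphs is *$m$-tractable* if there are a polynomial $g$ and a polynomial-time algorithm that outputs a simple schedule with $\mathsf C^\lambda\ge\mathsf C-g(N)$ for every $m$-antenna network with topology in $\mathcal G$. The source and the destination may be any two vertices.

**Definition 2.** A *bond* of a graph is a partition of one of its components into two connected parts. We write $\nu(G)$ for the largest size of a matching across a bond of $G$. A cut $A$ is *fundamental* if $(A,A^c)$ is a bond. The *cut rank* $r$ of a network is the largest rank of $H_{A^c,A}$ over fundamental cuts $A$.

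By König's theorem, the edges across a bond are covered by at most $\nu(G)$ nodes. Hence
$$
r\le m\,\nu(G).\tag{1}
$$

A *minor* of a graph is obtained by deleting vertices, deleting edges and contracting edges. A family is *minor-closed* if it contains all minors of its members.

**Definition 3.** Start from $k$ disjoint edges $a_1b_1,\dots,a_kb_k$.

- The *bundle* $\Theta_k$ adds a hub adjacent to all $a_i$ and a second hub adjacent to all $b_i$.
- The *subdivided fan* $\Phi_k$ adds a hub adjacent to all $a_i$ and the path $b_1b_2\cdots b_k$.
- The *ladder* $\Lambda_k$ adds the paths $a_1a_2\cdots a_k$ and $b_1b_2\cdots b_k$.

## III. Main Results and Discussion

**Theorem 1.** *Assume $\mathsf P\ne\mathsf{NP}$. Let $\mathcal G$ be minor-closed and let $m$ be fixed. Suppose that $m\ge3$ or that $\mathcal G$ omits some ladder. Then the following are equivalent:*

1. *$\mathcal G$ is $m$-tractable;*
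2. *$\nu$ is bounded on $\mathcal G$;*
3. *for some $k$, none of $\Theta_k,\Phi_k,\Lambda_k$ belongs to $\mathcal G$.*

Theorem 1 combines the following algorithm and hardness result.

**Theorem 2.** *For every network, a simple schedule $\lambda$ and a number $\widehat{\mathsf C}$ with*
$$
\mathsf C-2r\log(N+1)-3\ \le\ \widehat{\mathsf C}\ \le\ \mathsf C^\lambda\ \le\ \mathsf C
$$
*can be computed deterministically in time $(N+2)^{O(r^2+1)}$ times a polynomial in the input length. With this schedule, noisy network coding achieves the Shannon capacity to within $7r\log(M+1)+5$ bits, where $M=m(N+1)$.*

**Theorem 3.** *Let $g$ be any polynomial. In each class below, it is NP-hard to compute $\mathsf C$ to within $g(N)$ bits. It is also NP-hard to list a schedule, simple or not, with $\mathsf C^\lambda\ge\mathsf C-g(N)$.*

- *(a) Single-antenna bundles whose hubs are the source and the destination.*
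- *(b) Single-antenna networks whose topology is a minor of a subdivided fan.*
- *(c) Three-antenna networks with diagonal matrices $H_{ij}$ whose topology is a minor of a ladder.*

**Proof of Theorem 1.** Lemma 6 below gives 3) $\Rightarrow$ 2). Theorem 2 and (1) give 2) $\Rightarrow$ 1). If 3) fails, then $\mathcal G$ contains infinitely many members of one of the three sequences, and hence all minors of all members of that sequence. By hypothesis, this sequence can be the ladders only if $m\ge3$. Theorem 3, with surplus antennas given zero gains, shows that 1) fails. ∎

**Remark 1. Which single-antenna networks does Theorem 2 cover?** Lines have $r\le1$. Diamond networks, and chains of diamonds connected in series, have $r\le2$ for any number of relays. A network of $k$ parallel lines of arbitrary lengths has $r\le k$. So does a fully connected network whose gains are the off-diagonal entries of a matrix of rank $k$. To our knowledge, no polynomial-time constant-gap algorithm was previously known even for diamond networks with arbitrary gains.

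**Remark 2. Can the solution for one line be extended to many parallel lines?** Parallel lines with one relay each form a diamond, and are easy. With two relays each, they are NP-hard by Theorem 3(a). Thus neither planarity nor treewidth two makes scheduling easy. By Lemma 8 in Appendix A, the hardness also applies to approximating the Shannon capacity within a polynomial gap.

**Remark 3. What if the source and the destination can reach every relay?** This is the setting of the diamond networks with interconnected relays in [5]. Here the classification is complete for every number of antennas.

**Corollary 4.** *Assume $\mathsf P\ne\mathsf{NP}$, fix $m\ge1$, and let $\mathcal R$ be a family of graphs closed under subgraphs. Consider all networks whose relays induce a graph in $\mathcal R$, with arbitrary links at the source and the destination. Simple schedules with a gap polynomial in $N$ can be found in polynomial time if and only if the matchings of the graphs in $\mathcal R$ have bounded size.*

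*Proof.* If these matchings have at most $k$ edges, then $\nu(G)\le k+2$ and Theorem 2 applies. Otherwise, $\mathcal R$ contains all disjoint unions of edges, and Theorem 3(a) applies. ∎

## IV. Fundamental Cuts in HD Networks

For the line, every cut can be replaced by a fundamental one in a way that depends neither on the gains nor on the state [1]. We need this for general topologies, with a replacement that also preserves inclusion.

**Lemma 5.** *There is a polynomial-time map $F$ from cuts to fundamental cuts, depending only on the topology, such that $A_1\subseteq A_2$ implies $F(A_1)\subseteq F(A_2)$, and $f(F(A),T)\le f(A,T)$ for all $A$ and $T$.*

*Proof.* Let $A'$ be the component of the source in $G[A]$. Let $B$ be the component of the destination in $G-A'$, and set $F(A)=B^c$. Since $G$ is connected, every other component of $G-A'$ is adjacent to $A'$. Hence $F(A)$ is fundamental. Enlarging $A$ enlarges $A'$ and shrinks $B$, which gives monotonicity.

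An edge between $F(A)$ and $B$ has one end in $A'\subseteq A$. Its other end is outside $A$, since it would otherwise belong to $A'$. So, after zero rows and columns are removed, the matrix defining $f(F(A),T)$ is a submatrix of the one defining $f(A,T)$. ∎

Next, a standard star-or-path argument shows that the graphs of Definition 3 are the only causes of a large $\nu$.

**Lemma 6.** *If $k\ge3$ and $\nu(G)\ge k^8$, then $G$ has $\Theta_k$, $\Phi_k$ or $\Lambda_k$ as a minor.*

*Proof.* Consider a connected graph with $t^2$ marked vertices, where $t\ge3$, and a minimal subtree containing them. All leaves of this tree are marked, and its root-to-leaf paths cover it. So it has either $t$ leaves or a path through $t$ marked vertices. By contraction and deletion we obtain either a star with $t$ marked leaves or a path on $t$ marked vertices.

Take a matching of size $k^8$ across a bond. Apply the observation with $t=k^4$ to its endpoints on one side, and keep the corresponding $k^4$ edges. Then apply it with $t=k^2$ on the other side. This leaves $k^2$ matching edges, with a star or a path on each side.

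Two stars give a bundle, and a star and a path give a subdivided fan. For two paths, the Erdős–Szekeres theorem gives $k$ edges that appear in the same or in opposite orders on the two paths. These give a ladder. ∎

## V. Finding a Simple Schedule when the Cut Rank Is Bounded

We first find one state that performs well, on average, on a given chain of cuts. We then use this subroutine to build a schedule that performs well on all cuts.

### A. A Good State for a Chain of Cuts

**Lemma 7.** *Let $B_0\subseteq\dots\subseteq B_N$ be fundamental cuts, and let $(\mu_j)$ be a rational probability vector. In time $(N+2)^{O(r^2+1)}$ times a polynomial in the input length, one can find a state $T$ with*
$$
\sum_j\mu_jf(B_j,T)\ge\mathsf C-2r\log(N+1)-1 .
$$

*Proof.* The idea is to represent each cut by a few transmitters and a few listeners, in such a way that conflicts can be detected between consecutive cuts. The algorithm need not know $r$: it can use instead the largest rank of the matrices $H_{B_j^c,B_j}$.

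Consider sequences of sets $\mathcal X_j\subseteq B_j$ and $\mathcal Y_j\subseteq B_j^c$, each of size at most $r^2+1$. Call such a sequence *admissible* if, for all $j<N$,
$$
\mathcal X_{j+1}\cap B_j\subseteq\mathcal X_j,\qquad \mathcal Y_j\setminus B_{j+1}\subseteq\mathcal Y_{j+1},\qquad \mathcal X_{j+1}\cap\mathcal Y_j=\emptyset. \tag{2}
$$
Its *value* is $\sum_j\mu_j\rho(\mathcal X_j,\mathcal Y_j)$.

**Step 1. An admissible sequence gives a state that is at least as good.** Suppose that $v\in\mathcal X_k\cap\mathcal Y_j$ for some $j,k$. Then $v\in B_k\setminus B_j$, so $v\in B_{i+1}\setminus B_i$ for some $i$ with $j\le i<k$. Repeated use of the first condition in (2) gives $v\in\mathcal X_{i+1}$. Repeated use of the second gives $v\in\mathcal Y_i$. This contradicts the third.

Thus the state $T=\{0\}\cup\bigcup_j\mathcal X_j$ is disjoint from every $\mathcal Y_j$. By monotonicity, $f(B_j,T)\ge\rho(\mathcal X_j,\mathcal Y_j)$ for all $j$.

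**Step 2. A state gives an admissible sequence that is almost as good.** Fix a state $T$. For $v\in B_j$, put $K_{j,v}=H_{B_j^c,v}H_{B_j^c,v}^\dagger$. These Hermitian matrices have their ranges in a common space of dimension at most $r$. They therefore lie in a real vector space of dimension at most $r^2$.

By induction on $j$, we construct sets $\mathcal X_j\subseteq B_j\cap T$ of size at most $r^2+1$, and weights $\theta_{j,v}\ge0$ with sum $|B_j\cap T|$, such that
$$
\sum_{v\in B_j\cap T}K_{j,v}=\sum_{v\in\mathcal X_j}\theta_{j,v}K_{j,v}. \tag{3}
$$
For $j=0$, this is Carathéodory's theorem. For the inductive step, note that $K_{j+1,v}$ is a principal submatrix of $K_{j,v}$, with the same index set for all $v\in B_j$. So (3) remains true with $K_{j+1,v}$ in place of $K_{j,v}$. Add the nodes of $(B_{j+1}\setminus B_j)\cap T$ to both sides with weight 1, and apply Carathéodory's theorem to the right side. The resulting set $\mathcal X_{j+1}$ satisfies the first condition in (2). Since (3) is exact, no error accumulates along the chain.

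All weights are at most $N+1$, so
$$
\sum_{v\in B_j\cap T}K_{j,v}\preceq(N+1)\sum_{v\in\mathcal X_j}K_{j,v}.
$$
Restrict this inequality to the listening nodes. As the matrices have rank at most $r$, we get
$$
f(B_j,T)\le\rho(\mathcal X_j,B_j^c\setminus T)+r\log(N+1).
$$

Now run the same construction for decreasing $j$, on the matrices $H_{v,B_j}^\dagger H_{v,B_j}$ with $v\in B_j^c\setminus T$. It produces sets $\mathcal Y_j\subseteq B_j^c\setminus T$ that satisfy the second condition in (2). Restricting to the columns of $\mathcal X_j$ and using $\det(I+HH^\dagger)=\det(I+H^\dagger H)$ gives
$$
\rho(\mathcal X_j,B_j^c\setminus T)\le\rho(\mathcal X_j,\mathcal Y_j)+r\log(N+1).
$$
The third condition in (2) holds because $\mathcal X_{j+1}\subseteq T$ and $\mathcal Y_j\cap T=\emptyset$.

**Step 3. Optimization.** Averaging over an optimal schedule shows that some state has $\sum_j\mu_jf(B_j,T)\ge\mathsf C$. By Step 2, some admissible sequence has value at least $\mathsf C-2r\log(N+1)$.

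Conditions (2) involve only consecutive indices. Hence a best admissible sequence is a heaviest path in a layered graph whose $j$-th layer lists the possible pairs $(\mathcal X_j,\mathcal Y_j)$. Each layer has $(N+2)^{O(r^2+1)}$ vertices. Evaluating each $\rho(\mathcal X_j,\mathcal Y_j)$ to within $1/2$ loses at most one bit in total. Step 1 turns the path into the required state. ∎

### B. From Good States to a Simple Schedule

**Step 1. An affine lower bound on the cut values.** Given $x\in[0,1]^N$, order the relays so that $x_{\pi_1}\ge\dots\ge x_{\pi_N}$. For $j\in[0:N]$, put
$$
A_j=\{0,\pi_1,\dots,\pi_j\},\qquad \mu_j=x_{\pi_j}-x_{\pi_{j+1}},
$$
with the conventions $x_{\pi_0}=1$ and $x_{\pi_{N+1}}=0$. By Lemma 5, the cuts $F(A_j)$ form a chain. Let $T$ be the state that Lemma 7 returns for this chain, and define
$$
L(y)=f(A_0,T)+\sum_{j=1}^N\big(f(A_j,T)-f(A_{j-1},T)\big)\,y_{\pi_j}.
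$$
Then $L(x)=\sum_j\mu_jf(A_j,T)\ge\sum_j\mu_jf(F(A_j),T)$.

For any cut $A$ and any $\pi_j\in A$, submodularity gives
$$
f(A_j,T)-f(A_{j-1},T)\le f(A\cap A_j,T)-f(A\cap A_{j-1},T).
$$
Summing over these $j$ gives $L(\mathbf 1_A)\le f(A,T)$, where $\mathbf 1_A$ indicates the relays in $A$.

Round each of the $N+1$ coefficients of $L$ down, by at most $1/(N+1)$, to a multiple of $1/(2N+2)$. The rounded function satisfies
$$
L(x)\ge\mathsf C-2r\log(N+1)-2,\qquad L(\mathbf 1_A)\le f(A,T)\ \text{ for all cuts }A. \tag{4}
$$

**Step 2. Generating the states.** All values of $f$ lie between $0$ and $\log\det(I+HH^\dagger)$, where $H$ is the full channel matrix. Hence we can compute an integer $D\geq 1$, polynomially bounded in the input length, such that $\|\nabla L\|^2\le D$ in every run of Step 1.

Start from $x^1=0$. For $t=1,\dots,K$, where $K=ND$, run Step 1 at $x^t$ to obtain $T_t$ and $L_t$. Let $x^{t+1}$ be the projection of $x^t-\nabla L_t/D$ onto $[0,1]^N$. For every $y\in[0,1]^N$,
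$$
\|x^{t+1}-y\|^2\le\|x^t-y\|^2-\tfrac2D\big(L_t(x^t)-L_t(y)\big)+\tfrac1D .
$$
Summing over $t$ gives $\sum_t(L_t(x^t)-L_t(y))\le DN/2+K/2=K$. By (4), the average $\bar L=\frac1K\sum_tL_t$ is therefore at least $\mathsf C-2r\log(N+1)-3$ on the whole cube. Let $\widehat{\mathsf C}$ be its minimum on the cube, which is found coordinate by coordinate.

**Step 3. Keeping $N+1$ states.** Solve the polynomial-size linear program
$$
\max\ \sum_t\lambda_tL_t(0)\quad\text{subject to}\quad\sum_t\lambda_t\nabla L_t=\nabla\bar L,\quad\sum_t\lambda_t=1,\quad\lambda\ge0 .
$$
The uniform vector is feasible, so an optimal solution has $\sum_t\lambda_tL_t\ge\bar L$ everywhere. There are $N+1$ equality constraints, so a basic optimal solution has at most $N+1$ nonzero entries. Use state $T_t$ for a fraction $\lambda_t$ of the time. By (4), every cut $A$ satisfies
$$
\sum_t\lambda_tf(A,T_t)\ge\sum_t\lambda_tL_t(\mathbf 1_A)\ge\widehat{\mathsf C}.
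$$
This proves the first claim of Theorem 2. The second follows from it and Lemma 8 in Appendix A. ∎

## VI. Conclusion

Simple schedules with a logarithmic gap can be found efficiently whenever the fundamental cuts have bounded rank. For minor-closed families and a fixed number of at least three antennas, bundles, subdivided fans and ladders are exactly the obstructions to efficient constant-gap scheduling, unless $\mathsf P=\mathsf{NP}$. With one or two antennas, the families left unclassified are those that contain all ladders but omit some bundle and some subdivided fan.

## Appendix A: The Gap to the Shannon Capacity

**Lemma 8.** *Let $M=m(N+1)$. The Shannon capacity, with random switching allowed, is at most $\mathsf C+4r\log(M+1)$. With any schedule $\lambda$, noisy network coding achieves all rates below $\mathsf C^\lambda-r\log(M+1)-\log e$.*

*Proof.* By the cut-set bound in the form of [16], the capacity is at most the supremum, over input laws satisfying the power constraints, of $\min_AI_A$, where
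$$
I_A=I(X_A,S_A;Y_{A^c}\mid X_{A^c},S_{A^c}).
$$
Fix such a law, and let $T$ be the resulting random state. By Lemma 5, some fundamental cut $A$ has $\mathbb Ef(A,T)\le\mathsf C$.

Among the columns of $H_{A^c,A\cap T}$, choose by a fixed rule a basis $J$ of their span with maximum volume. Then $|J|\le r$, so $J$ is a function of $S_A$ with at most $(M+1)^r$ values. By Cramer's rule, every column is a combination of those in $J$ with coefficients of modulus at most 1. Thus
$$
H_{A^c,A\cap T}X_{A\cap T}=H_{A^c,J}\,\xi,\qquad \|\xi\|^2\le rM\|X_A\|^2 .
$$
Put $P=\mathbb E[\|\xi\|^2\mid J,S_{A^c}]$, so that $\mathbb EP\le rM^2$. Given $(X_{A^c},S_{A^c})$, the signals sent from within $A^c$ can be subtracted from $Y_{A^c}$. Conditioning on $J$ and using the Gaussian bound on entropy gives
$$
\begin{aligned}
I_A&\le r\log(M+1)+\mathbb E\log\det\big(I+P\,H_{A^c\setminus T,J}H_{A^c\setminus T,J}^\dagger\big)\\
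&\le r\log(M+1)+\mathbb Ef(A,T)+r\,\mathbb E\log(1+P).
\end{aligned}
$$
Jensen's inequality and $1+rM^2\le(M+1)^3$ prove the first claim.

For the second claim, use $T\sim\lambda$ as the time-sharing variable. Take independent $\mathcal{CN}(0,I_m)$ inputs, and $\hat Y_i=Y_i+\hat Z_i$ with independent $\hat Z_i\sim\mathcal{CN}(0,MI_m)$. By [10, Theorem 1], all rates below
$$
\min_A\Big[I(X_A;\hat Y_{A^c},Y_{N+1}\mid X_{A^c},T)-I(Y_A;\hat Y_A\mid X_A,X_{A^c},\hat Y_{A^c},Y_{N+1},T)\Big]
$$
are achievable. The second term is at most $M\log(1+1/M)\le\log e$. The first is at least $\mathbb Ef'(A,T)$, where $f'$ is computed with all gains divided by $\sqrt{M+1}$. Finally, Lemma 5 gives
$$
f'(A,T)\ge f'(F(A),T)\ge f(F(A),T)-r\log(M+1).\qquad∎
$$

## Appendix B: Proof of Theorem 3

### A. A Common Framework

We reduce from deciding whether a cubic graph $\Gamma$ has a proper 3-edge-coloring, which is NP-complete [15]. Introduce a Boolean variable $(e,c)$ for every edge $e$ and color $c\in\mathbb Z_3$, and let $n$ be the number of variables. The *clauses* are the following triples:

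- $\{(e,c):c\in\mathbb Z_3\}$, for every edge $e$;
- $\{(e,c):e\ni y\}$, for every vertex $y$ and color $c$.

There are $n$ clauses $C_1,\dots,C_n$, and each variable lies in three of them. Colorings correspond to *solutions*, i.e., assignments with exactly one true variable in each clause. If $\Gamma$ is colorable, a uniformly random cyclic shift of a fixed coloring gives a *random solution* in which every variable is true with probability $1/3$.

We describe a network by directed links with positive weights. Each link belongs to one of at most three *tones*, which are the diagonal positions of the matrices $H_{ij}$. A link is on tone 1 unless stated otherwise. Some links are designated as *wires*, and will get a very large weight. A cut $A$ is *free* if no wire leaves it.

Let $W(A,T)$ be the sum, over the tones, of the maximum weight of a matching among the links from $A\cap T$ to $A^c\setminus T$.

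Let $\varepsilon=n^{-\gamma}$ for a large integer constant $\gamma$. Each construction below produces, in polynomial time, a network and an integer $R\ge1$. The number $R$, the weights and their common denominator are polynomially bounded in $n$. On each tone, the links leaving a free cut form a forest. We will prove two properties.

- **Completeness.** If $\Gamma$ is colorable, some schedule has $\mathbb EW(A,T)\ge R$ for all free cuts.
- **Soundness.** If a schedule has $\mathbb EW(A,T)\ge R-\varepsilon^2$ for all free cuts, then a solution can be read off from one of its active states.

**These properties imply Theorem 3.** Give the wires weight $8R^2/\varepsilon^2$. Give a link of weight $w$ the gain $2^{\kappa w}$, where $\kappa$ is a polynomially bounded multiple of the common denominator with
$$
\kappa\varepsilon^2>2g(N)+3(N+2).
$$
These gains have polynomial length.

A forest has at most one perfect matching on any given vertex set. So, by the Cauchy–Binet formula, the determinant for one tone of a free cut is the sum over matchings of the products of their squared gains. There are at most $2^{N+2}$ such matchings. Hence, on free cuts,
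$$
2\kappa W(A,T)\le f(A,T)\le2\kappa W(A,T)+3(N+2). \tag{5}
$$

If $\Gamma$ is colorable, take the schedule given by completeness, and replace it by uniformly random relay states for a fraction $\varepsilon^2/(2R)$ of the time. A wire leaving a cut is then active with probability at least $\varepsilon^2/(8R)$, so every cut that is not free has value at least $2\kappa R$. Therefore $\mathsf C\ge\mathsf C_0:=2\kappa(R-\varepsilon^2/2)$.

On the other hand, by (5), every schedule with $\mathsf C^\lambda\ge\mathsf C_0-2g(N)$ satisfies the hypothesis of soundness. So $\mathsf C<\mathsf C_0-2g(N)$ if $\Gamma$ is not colorable, and an estimate of $\mathsf C$ within $g(N)$ decides colorability. So does a listed schedule within $g(N)$ of $\mathsf C$, by inspection of its states.

**Conventions for soundness.** We write $x\lesssim y$ if $x\le y+\varepsilon n^{O(1)}$, with an exponent independent of $\gamma$. An event is *typical* if its complement has probability $\lesssim0$. Each proof uses $n^{O(1)}$ typical events, again with an exponent independent of $\gamma$. For large $\gamma$, some active state therefore satisfies all of them.

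A nonnegative integer random variable $O$ has $\mathbb EO\ge\Pr[O\ge1]+\Pr[O\ge2]$. Consequently,
$$
\text{if }O\ge1\text{ is typical and }\mathbb EO\lesssim1,\text{ then }O=1\text{ is typical.} \tag{6}
$$

### B. Bundles

**Construction.** A *line* joins the source to the destination through two relays, by a first, a middle and a last link. Let $q=1/\varepsilon$. For the $k$-th variable $(e,c)$, create four groups of $q$ lines each, and give every line a *width* as follows.

| Group | Width | First-link weight | Middle-link weight |
|---|---|---|---|
| $P^1$ | 1 | $2k$ | $1/(3q-1)$ |
| $P^2$ | 1 | $2k-1$ | $1/(3q-1)$ |
| $Q^1$ and $Q^2$ | 2 | $2k$ | $2/(3q-1)$ |

The total width of all lines is $6nq$. Associate $P^1$ with one endpoint of $e$, and $P^2$ with the other. Then partition the lines into *classes*, each consisting of $3q$ lines of a common width:

- for a vertex $y$ and a color $c$, the three $P$-groups of color $c$ associated with $y$;
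- for an edge $e$ and $d\in\{1,2\}$, the groups $Q^d$ of the three variables $(e,c)$.

Order the classes arbitrarily, and let $h_j$ be the sum of the common widths of the first $j$ classes. The last links in class $j$ get weight $h_j$. There are no wires, and $R=2n$.

The links leaving any cut form a star at the source, a star at the destination and some middle links, all vertex-disjoint.

**Completeness.** Draw a random solution, with coloring $\varphi$, and an independent uniform index $i\in[1:q]$. For the variable $(e,c)$, *open* the $i$-th lines of $P^1$ and $P^2$ if $\varphi(e)=c$, and the $i$-th line of $Q^d$ if $\varphi(e)=c+d$. In an open line, the first relay listens and the second transmits. In all other lines, the roles are reversed.

The open lines of the $k$-th variable can be given disjoint subintervals of $(2k-2,2k]$, each with length equal to the width and right end equal to the first-link weight. So, in any set of open lines, the largest first-link weight is at least the total width. The same holds for last links, because each class has exactly one open line.

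Assign to the first and last links of an open line a rate equal to its width. Assign to each active middle link a rate equal to its weight. Then $W(A,T)$ is at least the total rate leaving $A$. Every line is open with probability $1/(3q)$, so all three of its links have mean rate equal to its width divided by $3q$. These mean rates form a flow of value $2n$, which proves completeness.

**Soundness.** In an arbitrary state, call a line *open* if its middle link is inactive. This is necessary for its first or last link to be active. The cut through all middle links gives
$$
\mathbb E[\text{total width of open lines}]\le2n+(3q-1)\varepsilon^2\lesssim2n. \tag{7}
$$

Let $\mathcal B$ be a set of lines of total width $w(\mathcal B)$. Cut the first links of $\mathcal B$ and the middle links of all other lines. These middle links have total weight $\frac{6nq-w(\mathcal B)}{3q-1}\lesssim2n-\frac{w(\mathcal B)}{3q}$. Hence, with an empty maximum read as 0,
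$$
\mathbb E[\text{largest first-link weight of an open line in }\mathcal B]\gtrsim\frac{w(\mathcal B)}{3q}. \tag{8}
$$
The same bound holds for last links. For the union of the first $j$ classes, its right side is $h_j$, while all earlier classes have last-link weight at most $h_j-1$. So, typically, every class contains an open line.

For the $k$-th variable, let $O_1$, $O_2$ and $O$ count the open lines in $P^1$, $P^2$ and $Q^1\cup Q^2$. Apply (8) to all lines of the earlier variables together with, in turn, $P^2$, then $P^2\cup Q^1\cup Q^2$, then all four groups. This gives
$$
\Pr[O_2\ge1]\gtrsim\tfrac13,\qquad \Pr[O\ge1]+\Pr[O+O_2\ge1]\gtrsim\tfrac53,\qquad \Pr[O+O_1\ge1]\gtrsim1. \tag{9}
$$
The middle inequality gives $\mathbb EO\gtrsim2/3$. Thus both $\mathbb E[O+O_1]$ and $\mathbb E[O+O_2]$ are $\gtrsim1$. Summed over all variables, these $2n$ quantities equal the left side of (7), so each is also $\lesssim1$.

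It follows that $\mathbb EO\lesssim2/3$, and then (9) shows that $O+O_2\ge1$ is typical. By (6), $O+O_1=O+O_2=1$ is typical.

Take an active state in which all these events hold, and give edge $e$ the color $c$ if the variable $(e,c)$ has $O=0$. Both classes of $e$ contain an open line, and every variable has $O\le1$. So $e$ receives at most one color. Every class $(y,c)$ contains an open line, so all three colors appear at $y$. This is a proper coloring, which proves Theorem 3(a).

### C. Subdivided Fans

**Construction.** Number the variables $x=1,\dots,n$. Take a path $v_1,p_1,v_2,p_2,\dots,v_n,p_n$, where $p_n$ is the destination. The link $v_x\to p_x$ has weight $6x$, and $p_x\to v_{x+1}$ is a wire.

Let $k_x(j)$ be the number of clauses among $C_{j+1},\dots,C_n$ that contain $x$. For each $x\in C_j$, add a relay $u_{j,x}$. It has a link of weight $2j$ from the source, and a link of weight $k_x(j-1)$ to $v_x$. The three links from such relays into $v_x$ thus have weights 1, 2 and 3. Set $R=2n$.

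The topology is a minor of a subdivided fan, and the links leaving a free cut form vertex-disjoint stars.

**Completeness.** Draw a random solution, and let all $p_x$ listen. If $x$ is true, $v_x$ transmits and the relays $u_{j,x}$ listen. If $x$ is false, the roles are reversed.

Assign rate 2 to each active link from the source, rate 1 to each active link $u_{j,x}\to v_x$, and rate $6x$ to each active link $v_x\to p_x$. The active links from the source have the distinct weights $2,4,\dots,2n$, and those into $v_x$ have distinct positive integer weights. Hence, in every star, the largest active weight is at least the total rate. The mean rates are $2/3$, $2/3$ and $2x$. Together with rate $2x$ on the wire leaving $p_x$, they form a flow of value $2n$.

**Soundness.** Write $\Pr[v_x\text{ transmits}]=\frac13+d_x$, and put $\eta_i=\sum_{x>i}d_x-\varepsilon^2/3$ for $i\in[0:n]$. Consider the free cut consisting of the source, all $u_{j,x}$, and the path up to $v_i$. For $i=0$, it contains no node of the path. Its mean value is at most
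$$
2n+6i\,d_i-3\sum_{x>i}d_x ,
$$
where the middle term is absent for $i=0$. This gives $\eta_0\le0$ and
$$
\eta_{i-1}=\eta_i+d_i\ge\Big(1+\frac1{2i}\Big)\eta_i\qquad\text{for }i\ge1 .
$$
A positive $\eta_i$ would force $\eta_0>0$, so all $\eta_i\le0$. Starting from $\eta_n=-\varepsilon^2/3$, the recursion also gives $\eta_i\ge-(n+1)\varepsilon^2/3$. Hence $|d_x|\lesssim0$ for all $x$.

For $j\in[0:n]$, let $A_j$ consist of the source and the relays $u_{j',x}$ with $j'>j$. In every state,
$$
W(A_j,T)\le2j+\sum_xk_x(j)\,\mathbf 1[v_x\text{ listens}].
$$
Since $\sum_xk_x(j)=3(n-j)$, the right side has mean $\lesssim2n$. Both sides are integers, so equality is typical.

For $j\ge1$, equality at $j$ forces some $u_{j,x}$ to listen. Equality at $j-1$ forces $u_{j,x}$ to transmit whenever $v_x$ listens, because no other link into $v_x$ has weight $k_x(j-1)$. So, typically, each clause contains a variable $x$ for which $v_x$ transmits. The number of such variables in a clause has mean $\lesssim1$. By (6), the transmitting relays $v_x$ typically form a solution, which proves Theorem 3(b).

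### D. Ladders

A ladder offers no direct way to connect distant variables. We obtain such connections from long alternating paths inside a single cut.

**Step 1. The two paths.** There are $\ell=n^2$ *cells*, divided into $n$ consecutive *rounds* of $n$ cells. The $x$-th cell of each round represents variable $x$. The three cells of round $j$ that represent the variables of $C_j$ are its *clause cells*.

Cell $i$ has four *named* relays $t_i,v_i,u_i,s_i$. A top path from the source to the destination visits $t_1,v_1,\dots,t_\ell,v_\ell$. A bottom path from the source to the destination visits $u_1,s_1,\dots,u_\ell,s_\ell$. The named relays divide each path into segments numbered $0,\dots,2\ell$. Every segment consists of three edges and two auxiliary relays.

Every edge of these paths carries a wire in the backward direction. In the forward direction, one edge of each segment carries an ordinary link, called its *gate*, and the other two carry wires. In an even segment, the gate is the middle edge. In an odd segment, the gate enters $v_i$ on the top path, or leaves $u_i$ on the bottom path.

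A free cut therefore crosses each path exactly once, at a gate. We identify it with the pair $(p,p')$ of the segment numbers of its top and bottom gates.

**Step 2. The chords.** Add the following links from the top path to the bottom path.

- *Tone 1.* The links $t_i\to s_i$ and $t_{i+1}\to s_i$ have weight $\ell+n$. The link $t_i\to u_i$ has weight $\ell+1-i$, and $v_i\to s_i$ has weight $i$.
- *Tone 2.* The links $t_i\to u_i$, $t_i\to s_i$ and $v_i\to s_i$ have weight 1.
- *Tone 3.* If cell $i$ is not the last of its round, there are links $t_i\to s_i$ and $t_{i+1}\to s_i$ of weight 1. If $i$ is a clause cell, there is a link $t_i\to u_i$ of weight 1.

The chords form a tree and do not cross each other. Viewing the source and the destination as part of the top path, we see that the topology arises from a ladder by deleting rungs and contracting path edges. The two gates of a free cut share no vertex with each other or with the chords leaving that cut.

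**Step 3. The value of the chords.** Let $U_i=\mathbf 1[u_i\text{ listens}]$ and $V_i=\mathbf 1[v_i\text{ transmits}]$. Let $W_0(p,p')$ be the contribution of the chords to $W$.

Put $b=\lfloor p'/2\rfloor+1$ and $a=\lceil p/2\rceil$. If $a<b$, no chord leaves the cut. Otherwise, the leaving chords are those within cells $b,\dots,a$, except $t_b\to u_b$ when $p'$ is odd and $v_a\to s_a$ when $p$ is odd. In these two cases, read $U_b$ or $V_a$, respectively, as 0 in the next formula.

We claim that, for $0\le a-b\le n$,
$$
W_0(p,p')\le c_{a,b}+\mathbf 1[a-b=n]\,U_bV_a+\sum_{i=b}^aU_iV_i+\sum_{j:\,jn\in[b:a]}\ \max_{i\in I_j\cap[b:a]}U_i, \tag{10}
$$
with equality if all $t_i$ transmit and all $s_i$ listen. Here $I_j$ is the set of clause cells of round $j$, and $c_{a,b}$ is the total weight, over all tones, of the links $t_i\to s_i$ with $i\in[b:a]$.

Other modes of $t_i$ and $s_i$ only remove chords, so it suffices to prove the equality. On each tone, start from the matching formed by the links $t_i\to s_i$. These links have the largest weight on their tone, so only augmenting paths can improve this matching.

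- On tone 1, the augmenting paths are $u_i,t_i,s_i,t_{i+1},\dots,s_{i'},v_{i'}$ with $i\le i'$. Such a path gains $1+i'-i-n$. This is positive only if $i=b$ and $i'=a=b+n$, and it then equals 1.
- On tone 2, cell $i$ gains 1 exactly when $U_i=V_i=1$.
- On tone 3, different rounds are disconnected. A relay $t_i$ is unmatched only if $i$ is the last cell of a round. An augmenting path from it exists exactly when some clause cell of that round in $[b:a]$ has $U_i=1$.

This proves (10).

**Step 4. The gate weights.** If $\Gamma$ is colorable, define the *intended schedule* as follows. Draw a random solution, and set $U_i=V_i$ equal to the value of the variable represented by cell $i$. Let all $t_i$ and all auxiliary tails of gates transmit. Let all $s_i$ and all other auxiliary relays listen.

Under this schedule, (10) holds with equality. Apart from terms read as 0, each product in (10) has mean $1/3$, and each maximum has mean equal to one third of its number of terms. Let $z(p,p')$ be the value obtained by substituting these means into (10), with $z=0$ if $a<b$. This number can be computed without knowing a coloring, and we use it whether or not $\Gamma$ is colorable.

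The *test cuts* are $(2i+2n,\,2i-2)$ for $i\in[1:\ell-n]$. Join $(0,0)$, the test cuts and $(2\ell,2\ell)$ by a *staircase* that raises one coordinate by 1 at each step. Between consecutive test cuts, raise $p'$ first. Then $a-b\le n$ along the whole staircase.

Set $\alpha_0=\beta_0=1/\varepsilon$ and $R=2/\varepsilon$. Define the other $\alpha_p$ and $\beta_{p'}$, one per step, by requiring
$$
\alpha_p+\beta_{p'}+z(p,p')=R\qquad\text{along the staircase.}
$$
There are $4\ell$ steps and $z=O(n^3)$, so all these numbers equal $1/\varepsilon+O(n^5)$. In particular, they are positive for large $\gamma$.

Give top gate $p$ the weight $\alpha_p$ if $p$ is even, and $\frac32\alpha_p$ if $p$ is odd. Treat the bottom gates in the same way with $\beta_{p'}$. All weights are multiples of $1/6$.

**Completeness.** Under the intended schedule, even gates are always active and odd gates are active with probability $2/3$. So the free cut $(p,p')$ has mean value
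$$
\psi(p,p')=\alpha_p+\beta_{p'}+\mathbb EW_0(p,p').
$$
By the argument for (5), $W_0$ is the limit of $f/(2\kappa)$, as $\kappa\to\infty$, for the network of chords alone. Hence $\psi$ is submodular with respect to the coordinatewise minimum $\wedge$ and maximum $\vee$.

The function $\psi$ equals $R$ on the staircase $\sigma_0,\dots,\sigma_{4\ell}$. We extend this to a lower bound on all free cuts by uncrossing (compare [5, Proposition 6]). Let $\sigma$ be any pair. If $\sigma\wedge\sigma_j\ne\sigma\wedge\sigma_{j-1}$, then $(\sigma\wedge\sigma_j)\vee\sigma_{j-1}=\sigma_j$, and submodularity gives
$$
\psi(\sigma\wedge\sigma_j)-\psi(\sigma\wedge\sigma_{j-1})\ge\psi(\sigma_j)-\psi(\sigma_{j-1})=0 .
$$
Summing over $j$ gives $\psi(\sigma)\ge\psi(0,0)=R$.

**Soundness.** No chord leaves the cuts $(0,2i-1)$ and $(2i-1,2\ell)$. They give
$$
\alpha_0+\tfrac32\beta_{2i-1}(1-\mathbb EU_i)\ge R-\varepsilon^2,\qquad \tfrac32\alpha_{2i-1}(1-\mathbb EV_i)+\beta_{2\ell}\ge R-\varepsilon^2 .
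$$
Hence $\mathbb EU_i\lesssim1/3$ and $\mathbb EV_i\lesssim1/3$. Therefore every term of (10) has mean $\lesssim$ the value substituted for it in $z$.

At a test cut, both gates are even, so they contribute at most $\alpha_p+\beta_{p'}$. Thus $\mathbb EW_0\ge z-\varepsilon^2$ there. It follows that, at every test cut, each term of (10) also has mean $\gtrsim$ its substituted value.

The $i$-th test cut spans cells $i,\dots,i+n$. So $\mathbb E[U_iV_i]\gtrsim1/3$ for all $i$, and $\mathbb E[U_iV_{i+n}]\gtrsim1/3$ for $i\le\ell-n$. Together with the bounds on $\mathbb EU_i$ and $\mathbb EV_i$, this makes the events $U_i=V_i$ and $U_i=V_{i+n}$ typical. Hence, typically, the values $U_i$ describe the same assignment in every round.

Every round lies within the span of a test cut. So, typically, one of its clause cells has $U_i=1$, and by (6) exactly one does. The common assignment is then a solution. This proves Theorem 3(c). ∎
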